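# The Price of Saving Resets in Adaptive Discrimination Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive discrimination tree (ADT) identifies the state of a known, minimal Mealy machine by adaptive experiments that are separated by resets. If no reset is needed, a tree of quadratic depth exists and can be computed in polynomial time. This paper determines what remains of these guarantees once a single reset is needed.

Among $n$-state machines that have an ADT with at most one reset per path, the worst-case depth required by an ADT with at most $R$ resets per path is $(2R)^{\Theta(n/R)}$, for all $1\le R\le n$. In particular, polynomial depth can force $\Omega(n)$ resets although one reset suffices.

For every fixed $0<\varepsilon<1$, it is PSPACE-hard to tell machines that need at most one reset from machines that need at least $n^{1-\varepsilon}$. The minimum number of experiments can be approximated in polynomial time within $n/c+4c$ for every fixed integer $c\geq 1$. Unless FPT = W[1], it cannot be approximated in polynomial time within $n/f(n)$ for any computable, non-decreasing, unbounded $f$. All lower bounds hold for two input and two output symbols.

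# 1 Introduction

Active automata learning and model-based testing repeatedly have to find out which state a given input sequence leads to. A discrimination tree answers this question by a series of queries, and the system has to be reset between any two of them. An adaptive distinguishing sequence (ADS) answers it in one run, but many machines do not have one.

Frohme [Fro19] combined both concepts in the *adaptive discrimination tree*, in order to speed up the learning of systems with expensive resets. His learning algorithm starts from an ordinary discrimination tree and removes reset nodes by heuristically replacing subtrees with ADSs. The heuristics often save resets in benchmarks, but they carry no guarantee on the resulting tree. As extensions, he suggests replacements that may themselves contain resets, and the computation of trees of minimal cost [Fro19, Sections 4.1.1 and 8.2].

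## 1.1 Statement of the Problem

This approach accepts longer queries and additional computation in exchange for fewer resets. How far it can be taken depends on the rate of exchange.

The two extreme cases are harmless. Every minimal machine with $n\ge2$ states has a tree with at most $n-2$ resets and quadratic depth. If a machine has a tree without resets, then it also has one of quadratic depth. Both trees can be computed in polynomial time. One may therefore hope that a machine which needs only one reset has a short tree with few resets, and that a better heuristic would find it.

## 1.2 Scope of This Paper

This paper refutes both hopes and gives matching upper bounds. For machines that need at most one reset, Theorem 1 determines the trade-off between resets and depth up to a constant factor in the exponent. It does not depend on any complexity assumption. Theorems 2 and 3 show that the best polynomial-time approximation ratio for the number of experiments is linear in $n$, under the assumptions stated in the abstract.

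All machines are finite, deterministic, complete and minimal. The results concern trees for a known machine, such as the final hypothesis of a learner, regardless of how these trees are obtained. They are not lower bounds on the total number of queries of arbitrary learning algorithms.

## 1.3 Outline

- **Chapter 2** fixes the notation and discusses related work.
- **Chapter 3** provides the tools for the upper bounds.
- **Chapter 4** constructs the machines used for the lower bounds.
- **Chapter 5** states and proves the three theorems.
- **Chapter 6** concludes with open questions.

# 2 Preliminaries and Related Work

## 2.1 Running Example

Consider states $W_1,D_1,\dots,W_g,D_g$, a sink $\bot$, and inputs $t_1,\dots,t_g$. The input $t_i$ acts as follows:

- It fixes $W_j$ and $D_j$ for $j<i$.
- It maps $W_i$ to $D_i$, and $D_i$ to $\bot$.
- It maps $D_j$ to $W_j$, and $W_j$ to $\bot$, for $j>i$.

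This is a binary counter. With $v_{g+1}$ empty and $v_i=v_{i+1}t_iv_{i+1}$, the word $v_1$ maps every $W_i$ to $D_i$.

The useful feature is that *every subset of the digits is still a counter*. Suppose a word maps $W_i$ to $D_i$ for $h$ indices. When the smallest of them moves, the other $h-1$ must have reached their $D$-states, and they are sent back. By induction, the word has length at least $2^h-1$.

Chapter 4 raises the base of this counter while keeping the number of states per digit constant.

## 2.2 Formal Definitions

Write $[k]=\{0,\dots,k-1\}$. A Mealy machine is a tuple $\mathcal M=\langle S,s_0,I,O,\delta,\lambda\rangle$, where the transition function $\delta$ and the output function $\lambda$ extend to words as usual. A word $v$ *separates* two states $\sigma,\sigma'$ if $\lambda(\sigma,v)\ne\lambda(\sigma',v)$. A machine is *minimal* if all states are reachable and any two can be separated. A *characterizing set* is a set of words that together separate all pairs of states.

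**Definition 1 (Adaptive discrimination tree, following [Fro19]).** *Consider a finite rooted tree whose inner nodes are symbol nodes or reset nodes. A state $\sigma$ determines a path by starting the machine in $\sigma$. A symbol node applies an input and selects a child according to the output. A reset node has one child and returns the machine to $\sigma$. The tree is an ADT for $\mathcal M$ if every state reaches a leaf and distinct states reach distinct leaves.*

In the learning setting, a reset node stands for a system reset followed by an access sequence of $\sigma$. The symbols of access sequences are not counted here.

**Definition 2 (Costs of a tree).** *The depth of an ADT is the maximum number of symbol nodes on a path. Its number of resets is the maximum number of reset nodes on a path. The reset nodes cut a path into experiments. The minimum number of resets of an ADT for $\mathcal M$ is denoted by $r(\mathcal M)$.*

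Thus $r(\mathcal M)+1$ is the minimum number of experiments, and $\mathcal M$ has an ADS iff $r(\mathcal M)=0$. A characterizing set of $k$ words shows that $r(\mathcal M)+1\le k$.

**Definition 3 (Trade-off function).** *For $1\le R\le n$, let $L(n,R)$ be the least number $L$ such that every minimal machine with at most $n$ states and $r(\mathcal M)\le1$ has an ADT with at most $R$ resets and depth at most $L$.*

## 2.3 Distinguishing Sequences

Any two states of a minimal machine are separated by a word of length at most $n-1$ [Moo56]. If an ADS exists, depth $n(n-1)/2$ suffices [Rys76]. Lee and Yannakakis [LY94] decide its existence and construct it in polynomial time. Minimizing an ADS is NP-hard, and also hard to approximate [TY14]. ADSs are used by the $L^\#$ learner as well, where they help in practice but leave the asymptotic bounds unchanged [VGRW22].

Distinguishing a prescribed *subset* of states without resets is harder. The existence problem is PSPACE-complete [LY94], and the required length can be exponential. Such length bounds go back to Sokolovskii [Sok71], and Panteleev [Pan15] determined the exponent for preset sequences and subsets of linear size. These bounds concern a single experiment that has to succeed on the whole subset. With resets, a tree may first eliminate a few troublesome states and then treat the others quickly. A lower bound for trees must therefore hold for every sufficiently large part of a large set.

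The closest complexity results concern collections of experiments. Hierons and Türker [HT15] proved PSPACE-completeness for finding a largest set of states that has an ADS, and for finding a smallest collection of incomplete ADSs that distinguishes all states. They also proved hardness of corresponding approximation problems. Türker, Hierons and Jourdan [THJ21] proved PSPACE-completeness for minimizing the number of words in a characterizing set. Theorem 3 gives a gap of $2$ versus $n^{1-\varepsilon}$ over binary alphabets, for ADTs and characterizing sets simultaneously. To the author's knowledge, neither this gap nor the trade-off of Theorem 1 was known. The factor $n^{1-\varepsilon}$ of [GS15] concerns synchronizing words, which is a different problem.

Several ingredients below are classical. Counters whose digits are states appear in lower bounds for careful synchronization [Mar10]. The majority argument of Lemma 2 is standard for decision trees (cf. [Heg95]). Treating a constant number of states per greedy step was used for synchronizing words by Gerbush and Heeringa [GH11]. Lemma 8 is the usual union bound for random expanders.

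# 3 Constructing Short Experiments

This chapter shows that an experiment can be shortened if only few states matter, and that few states suffice to make progress.

The following result is due to Panteleev [Pan15, (4) and (7)] and rests on Babai's bound on directed diameters of permutation groups [Bab06]. *There is an absolute constant $\kappa\ge1$ such that, whenever a word acts injectively on a set of $k$ states of an $n$-state machine, some word of length at most $\kappa^k\binom nk$ induces the same map on this set.*

For $1\le k\le n$, put $\Lambda(k)=k(\kappa en/k)^k+k$. Then $\ln\Lambda(k)=O(k\ln(2n/k))$.

**Lemma 1 (Shortening of words).** *Let $Y$ be a set of at most $k$ states of a machine with at most $n$ states. For every word $v$, there is a word $v'$ with $|v'|<\Lambda(k)$ and $\delta(y,v')=\delta(y,v)$ for all $y\in Y$.*

*Proof.* At most $k-1$ letters of $v$ decrease the size of the current image of $Y$. Keep these letters. They cut $v$ into at most $k$ pieces, each of which acts injectively on the current image. Shorten each piece by the result above, using $\kappa^i\binom ni\le(\kappa en/k)^k$ for $i\le k$. ∎

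**Lemma 2 (Progress).** *Let $\rho\ge\max\{2,r(\mathcal M)+1\}$ and $c\ge1$ be integers. For every set $X$ of at least $2\rho c$ states, some word separates $c$ disjoint pairs of states of $X$.*

*Proof.* Assume otherwise. For any word, a maximal collection of disjoint separated pairs covers at most $2c-2$ states. All remaining states of $X$ give the same response. They form a strict majority, because $|X|\ge4c$. Hence the majority response to a prefix is a prefix of the majority response.

Walk down an ADT with $r(\mathcal M)$ resets, following the majority responses. In each experiment, at most $2c-2$ states of $X$ leave the walk. At least $|X|-\rho(2c-2)\ge2$ states follow it to the same leaf, which is a contradiction. ∎

Any response to a word as in Lemma 2 excludes at least one state of each pair, and thus at least $c$ candidates.

# 4 Machines with Expensive Experiments

This chapter constructs a machine in which one long word identifies a constant fraction of all states, whereas short words identify only few.

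It is convenient to place a *token* on each possible initial state and to let inputs move all tokens at once. Tokens are stored on a *belt*. To produce a non-zero output, a token has to run through a *clock*. Meanwhile, all other tokens have to pass twice through a *mill*, or they are lost. The rows of the mill play the role of the digits of Section 2.1.

## 4.1 Construction

The parameters are:

- integers $g,s\ge4$ and $N\ge2$, with $m=gs$;
- a permutation $\pi$ of the set $Z=[g]\times[s]$ of *cells*;
- complete DFAs $A_0,\dots,A_{g-1}$ over $\Gamma=\{a,b,\#\}$, with a common state set $Q$ and initial state $q_0$, such that $(N+1)|Q|\le s$.

For $J\subseteq Z$, let $\mathrm{rows}(J)$ be the number of distinct first coordinates in $J$.

**States.** The machine $\mathcal M$ has the following states.

- *Belt:* $B(p,z)$ for $1\le p\le7$ and $z\in Z$. These states are also enumerated as $\beta_1,\dots,\beta_{7m}$, in any order.
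- *Mill:* for every *offset* $u$ with $-g<u<g$, the states $W(u,y)$ and $D(u,y)$ for $y\in[s]$, and $K(u,i,q)$ for $0\le i\le N$ and $q\in Q$. For a cell $z=(u,y)$, write $W(z)$ and $D(z)$.
- *Clock:* $T_0,\dots,T_{15}$.
- A sink $\bot$, which is fixed by all inputs.

There are at most $3s(2g-1)+17\le7m$ states outside the belt, and hence at most $14m$ states in total.

**Global inputs.** The following three inputs send every state that is not mentioned to $\bot$.

- $\mathsf{start}$ maps $\beta_1\mapsto T_0$ and $\beta_{i+1}\mapsto\beta_i$.
- $\mathsf{import}$ maps the mill and clock states injectively into the belt.
- $\mathsf{next}$ maps $D(z)\mapsto B(1,z)$, $B(p,z)\mapsto B(p+1,z)$ for $p<7$, and $B(7,z)\mapsto W(\pi(z))$, for all $z\in Z$. It also maps $T_i\mapsto T_{i+1}$ for $i<15$.

**Mill inputs.** The following eight inputs fix every state that is not mentioned, with one exception: each mill input outside $\Gamma$ sets the last component of every surviving $K$-state to $q_0$.

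- $\mathsf{up}$ and $\mathsf{down}$ change all offsets by $+1$ and $-1$, respectively. States whose offset leaves the range go to $\bot$.
- $\mathsf{feed}$ maps $W(0,y)\mapsto W(0,y-1)$ for $y\ge1$, $W(0,0)\mapsto K(0,0,q_0)$, and $K(0,0,q)\mapsto\bot$.
- $\mathsf{drain}$ maps $K(0,N,q)\mapsto D(0,s-1)$, $D(0,y)\mapsto D(0,y-1)$ for $y\ge1$, and $D(0,0)\mapsto\bot$.
- Each $x\in\Gamma$ maps $K(u,i,q)$ with $u\le0$ to $K(u,i,q')$, where $q'$ is the $x$-successor of $q$ in $A_{-u}$.
- $\mathsf{tick}$ depends on the offset:
  - For $u>0$, it maps $D(u,y)\mapsto W(u,y)$ and all other states of offset $u$ to $\bot$.
  - For $u\le0$, it maps $K(u,i,q)$ to $\bot$ if $q$ is not accepting in $A_{-u}$.
  - If $q$ is accepting in $A_0$, it maps $K(0,i,q)$ to $K(0,i+1,q_0)$ for $i<N$, and to $\bot$ for $i=N$.

**Outputs.** The $\mathsf{next}$-transition from $T_{15}$ to $\bot$ outputs $1$. All other transitions output $0$.

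A token is *alive* while it is outside $\bot$, and it *signals* when it outputs $1$. The *place* of a state is the state itself, with the component $q$ erased in the case of $K$-states. Inspection of the eleven inputs shows:

> (∗) Two tokens at different places remain at different places as long as both are alive.

The word $\mathsf{start}^i\,\mathsf{next}^{16}$ makes $\beta_i$ signal, and no other state. Two states outside the belt are separated by $\mathsf{import}$ followed by such a word. Hence all states are pairwise separable. The initial state is $\beta_{7m}$, from which the whole belt and $\bot$ are reachable.

## 4.2 Identification with One Reset

**Lemma 3 (Two words suffice).** *If $A_0,\dots,A_{g-1}$ accept a common word $w$, then $\mathcal M$ has a characterizing set of two words.*

*Proof.* Let $P_0$ and $V_0$ be empty, and define

$$P_{i+1}=\bigl(\mathsf{feed}\,(V_i\,w\,\mathsf{tick})^N\,\mathsf{drain}\bigr)^s\,V_i,\qquad V_i=\mathsf{down}\;P_i\;\mathsf{up}\quad(i\ge1).$$

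Call a mill state *idle* unless it is a $K$-state with $q\ne q_0$.

*Invariant:* For $i\le g$, the word $P_i$ maps $W(u,y)$ to $D(u,y)$ for $0\le u<i$, and it fixes all idle states with $i-g\le u<0$.

This is trivial for $i=0$. Assume it for some $i<g$. Then $V_i$ maps $W(u,y)$ to $D(u,y)$ for $1\le u\le i$, and fixes the idle states with $i+1-g\le u\le0$. Consequently, $V_i\,w\,\mathsf{tick}$ has the following effect:

- It fixes $W(u,y)$ for $0\le u\le i$, the states $D(0,y)$, and the idle states with $i+1-g\le u<0$.
- It maps $K(0,l,q_0)$ to $K(0,l+1,q_0)$ for $l<N$.

Under $P_{i+1}$, the token on $W(0,y)$ therefore enters the $K$-states in repetition $y+1$ of the outer bracket, and ends that repetition on $D(0,s-1)$. The remaining $s-1-y$ repetitions take it to $D(0,y)$. The final $V_i$ handles the offsets $1,\dots,i$. This proves the invariant.

*Identification:* By the invariant, $\mathsf{next}\,P_g$ permutes the set consisting of the belt and the states $D(z)$, $z\in Z$. Let $t\ge16$ be a multiple of the order of this permutation. The word $E=(\mathsf{next}\,P_g)^t$ fixes every belt state and makes $T_0$ signal.

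Under $U=(\mathsf{start}\,E)^{7m}$, the state $\beta_i$ signals in repetition $i$, and no state outside the belt signals. Under $\mathsf{import}\,U$, the mill and clock states signal at pairwise different times, and $\bot$ does not signal. These two words separate all pairs. ∎

## 4.3 Limits of a Single Experiment

The next lemma is the counterpart of the observation in Section 2.1. Note that mill inputs preserve the difference between the offsets of two live tokens in the mill.

**Lemma 4 (Passing the mill).** *Suppose a word of mill inputs takes $h\ge1$ tokens with pairwise different offsets from $W$-states to $D$-states. Then its length is at least $(N-1)^h$, and there are $h$ distinct indices whose automata $A_u$ accept a common word.*

*Proof.* Number the tokens by increasing offset. A token can get from a $W$-state to a $D$-state only through a *stay* in the $K$-states, which begins with $\mathsf{feed}$ and ends with $\mathsf{drain}$. A stay contains $N$ *counted* ticks, namely those at which this token has offset $0$.

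At a counted tick of token $i<h$, token $i+1$ has positive offset. Since it survives, it is in a $D$-state before the tick and in a $W$-state after it. It therefore completes a stay between any two consecutive counted ticks of token $i$. So every stay of token $i$ contains $N-1$ disjoint stays of token $i+1$. The length bound follows by induction.

Since $N\ge2$, there is a nested sequence of stays of the tokens $1,\dots,h$. Consider a counted tick of the innermost stay. All $h$ tokens are then in $K$-states, at distinct offsets $u\le0$. The last preceding input outside $\Gamma$ has set their $Q$-components to $q_0$, and since then they have read the same word over $\Gamma$. All of them survive the tick, so their automata accept this word. ∎

An experiment could try to evade Lemma 4 by keeping its tokens in few rows. The second pass forces it to do so both before and after applying $\pi$.

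**Lemma 5 (Many signals).** *Suppose a word $v$ makes more than $7j$ belt states signal, where $j\ge1$. Then there is a set $J$ of $j$ cells such that, for $h=\max\{\mathrm{rows}(J),\mathrm{rows}(\pi(J))\}$,*

1. *$|v|\ge(N-1)^h$, and*
2. *there are $h$ distinct indices whose automata $A_u$ accept a common word.*

*Proof.* Consider only the tokens that start on the belt and signal. By (∗), they do so at different times. Take the first one to signal, and its last entry into $T_0$, which is caused by a $\mathsf{start}$.

From then until its signal, this token remains in the clock. In this interval, $v$ therefore contains neither $\mathsf{start}$ nor $\mathsf{import}$, and it contains exactly 16 occurrences of $\mathsf{next}$. The other tokens signal later and hence survive the whole interval.

At the beginning of the interval, they occupy at least $7j$ distinct belt states. Choose $j$ of them in states $B(p,\cdot)$ with the same $p$, and number the occurrences of $\mathsf{next}$ in the interval.

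- Occurrence $8-p$ takes the chosen tokens to $W$-states.
- To survive occurrence $9-p$, they must then be in states $D(z)$ with $z\in Z$. Let $J$ be the set of these cells. By (∗), $|J|=j$.
- Occurrence $16-p$ takes them to the states $W(\pi(z))$, $z\in J$.
- To survive occurrence $17-p\le16$, they must again be in $D$-states.

The tokens have $\mathrm{rows}(J)$ different offsets during the first pass, and $\mathrm{rows}(\pi(J))$ during the second. Apply Lemma 4 to the pass with more offsets. ∎

## 4.4 Binary Inputs

Delete the unreachable states of $\mathcal M$, and number its inputs $x_1,\dots,x_{11}$. The machine $\widehat{\mathcal M}$ has the states $(i,\sigma)$, for $0\le i\le11$ and $\sigma$ a remaining state. Its initial state is $(11,\beta_{7m})$. Its two inputs act as follows, where each entry gives the successor and the output.

| input | on $(i,\sigma)$ with $i\ge1$ | on $(0,\sigma)$ |
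|---|---|---|
| $\mathsf{dial}$ | $(i-1,\sigma)$ / $0$ | $(0,\sigma)$ / $1$ |
| $\mathsf{fire}$ | $(11,\delta(\sigma,x_i))$ / $\lambda(\sigma,x_i)$ | $(11,\sigma)$ / $0$ |

**Lemma 6 (Properties of the binary machine).** *The machine $\widehat{\mathcal M}$ is minimal and has between $84m$ and $168m$ states. If all $A_u$ accept a common word, it has a characterizing set of two words, and hence $r(\widehat{\mathcal M})\le1$.*

*Proof.* All states are reachable, and there are twelve for each remaining state of $\mathcal M$. The word $\mathsf{dial}^{11}\mathsf{fire}$ reveals $i$ and takes $(i,\sigma)$ to $(11,\sigma)$. From there, $\mathsf{dial}^{11-l}\mathsf{fire}$ simulates $x_l$. So every characterizing set of $\mathcal M$ gives one of the same size for $\widehat{\mathcal M}$. Both claims follow, the second by Lemma 3. ∎

**Lemma 7 (From experiments to trees).** *Suppose no word of length at most $L$ makes more than $7j$ belt states of $\mathcal M$ signal. Then every ADT for $\widehat{\mathcal M}$ of depth at most $L$ has at least $m/j-1$ resets.*

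*Proof.* Consider the path of $(11,\bot)$. On the states $(11,\sigma)$, the input word of each of its experiments simulates a word of $\mathcal M$ of length at most $L$. A state $(11,\beta_i)$ responds like $(11,\bot)$ unless $\beta_i$ signals on the simulated word.

All $7m$ states $(11,\beta_i)$ have to leave the path, and at most $7j$ do so per experiment. The path thus has at least $m/j$ experiments. ∎

# 5 Theoretical Analysis

The construction is now instantiated twice. The depth bound uses large counters and trivial automata. The hardness result uses small counters and non-trivial automata.

## 5.1 Resets versus Depth

**Lemma 8 (A spreading permutation).** *Let $s\ge4$, $h\ge1$ and $g=2hs^2$. There is a permutation $\pi$ of $[g]\times[s]$ such that every set $J$ of $4h$ cells satisfies $\max\{\mathrm{rows}(J),\mathrm{rows}(\pi(J))\}>h$.*

*Proof.* Choose $\pi$ uniformly at random. A violation consists of two sets of $h$ rows, and $4h$ cells in the first set that are mapped into the second. Its probability is at most

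$$\binom gh^2\binom{hs}{4h}\Bigl(\frac hg\Bigr)^{4h}\le\left[\Bigl(\frac{eg}h\Bigr)^2\Bigl(\frac{es}4\Bigr)^4\Bigl(\frac hg\Bigr)^4\right]^h=\Bigl(\frac{e^6}{1024}\Bigr)^h<1.\qquad∎$$

**Theorem 1 (Bounds on the depth for a given number of resets).** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge3$ and $1\le R\le n$,*

$$(2R)^{c_1n/R}\ \le\ L(n,R)\ \le\ (2R)^{c_2n/R}.$$

*The upper bound holds for arbitrary alphabets. The lower bound holds for two inputs and two outputs.*

*Proof.* *Lower bound:* Let $s\ge4$ be the least integer with $s^3/2>R+1$. Then $s^3\le64R$. Put $h=\lfloor n/(336s^3)\rfloor$.

Suppose first that $h\ge1$. Use the construction with $g=2hs^2$, $N=s-1$, the permutation of Lemma 8, and one-state automata that accept every word. By Lemma 6, $\widehat{\mathcal M}$ has at most $336hs^3\le n$ states, and $r(\widehat{\mathcal M})\le1$.

Take $j=4h$. By Lemmas 5 and 8, a word that makes more than $7j$ belt states signal has length greater than $(s-2)^h$. By Lemma 7, an ADT of depth at most $(s-2)^h$ has at least

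$$m/j-1=s^3/2-1>R$$

resets. Therefore $L(n,R)>(s-2)^h$. The bound follows from $s-2\ge\sqrt s\ge(2R)^{1/6}$ and $h\ge n/(672s^3)=\Omega(n/R)$.

If $h=0$, then $n/R$ is bounded by a constant, and it suffices to show $L(n,R)\ge n-1$. Take states $1,\dots,n$ with initial state $n$. Let both inputs map $i$ to $\max\{i-1,1\}$, with output $1$ iff $i=1$. This machine has an ADS, and separating $n-1$ from $n$ takes $n-1$ symbols.

*Upper bound:* Let $r(\mathcal M)\le1$, $c=\lceil n/R\rceil$ and $k=\min\{4c,n\}$. The tree is built in two phases. Let $X$ denote the set of states consistent with the responses so far.

While $|X|\ge4c$, Lemma 2 with $\rho=2$ gives a word that separates $c$ disjoint pairs of $X$. For each pair, mark a letter at which its outputs differ, and discard the part after the last mark. By Lemma 1, shorten each unmarked stretch while preserving its action on the current images of the $2c$ states. The new word separates the same pairs and has length at most $c\Lambda(k)$. Apply it and reset.

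Each such step excludes at least $c$ states. If there are $i\ge1$ steps, then $n-(i-1)c\ge4c$, so $i\le R-3$. Together, these steps use at most $n\Lambda(k)$ symbols.

Once $|X|<4c$, we have $|X|\le k$. Take an ADT with at most one reset and restrict it to the paths of the states in $X$. Each path has fewer than $k$ branching nodes. Replace each maximal chain of non-branching symbol nodes by a word from Lemma 1 that has the same action on the current states. Ignore the outputs of this word, by attaching a copy of the following subtree to each response. Every state of $X$ still makes the same choices at the original branching nodes, and is therefore identified. This phase has depth at most $(k+1)\Lambda(k)$.

The whole tree has at most $\max\{R-3,0\}+1\le R$ resets and depth at most $(2n+1)\Lambda(k)$. Since $n/R\le k\le8n/R$ and $\ln n\le\ln R+n/R$, the logarithm of this depth is $O((n/R)\ln(2R))$. ∎

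For a sufficiently large fixed $d$ and $n\to\infty$, Theorem 1 says that depth $n^d$ costs $\Theta(n/d)$ resets in the worst case, with constants independent of $d$. On the machines above, any replacement heuristic that keeps the depth polynomial thus ends within a constant factor of the $n-2$ resets of an ordinary discrimination tree. This holds even if the heuristic knows the target and has unlimited computation time.

## 5.2 Computing Trees with Few Resets

An algorithm *approximates the number of experiments within* $\alpha(n)$ if, given an $n$-state machine, it returns a value between $r(\mathcal M)+1$ and $\alpha(n)(r(\mathcal M)+1)$. The algorithm below also returns a tree. The hardness results hold even if no tree has to be returned.

**Theorem 2 (Approximation of the number of experiments).** *For every fixed integer $c\ge1$, an ADT with at most $n/c+4c\,(r(\mathcal M)+1)$ experiments per path can be computed in polynomial time. In particular, the number of experiments can be approximated within $n/c+4c$.*

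*Proof.* For the current candidate set $X$, search for a word that separates $c$ disjoint pairs. For each choice of pairs, this is a breadth-first search on $2^cn^{2c}$ configurations, which record the current states and the pairs already separated. If such a word exists, use it as the next experiment. Otherwise, use a shortest word that separates one pair of $X$. Reset and recurse on every response class with more than one state.

A path has at most $n/c$ experiments of the first kind. When the search fails, Lemma 2 gives $|X|<4c\,(r(\mathcal M)+1)$, which bounds the number of remaining experiments. The tree has $n$ leaves and polynomial depth. ∎

The lower bounds start from the *intersection problem*: given complete DFAs $F_0,\dots,F_{c-1}$ over $\{a,b\}$, decide whether they accept a common word. This problem is PSPACE-complete [Koz77], and W[1]-hard with parameter $c$ [War01]. The latter also follows directly from Clique: a word lists $k$ vertices in binary, and one automaton per pair of positions checks adjacency.

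We also use the hash family of Carter and Wegman [CW79]. *For a prime $\ell\ge c$ and uniformly random $\alpha\in[\ell]\setminus\{0\}$ and $\gamma\in[\ell]$, the map $x\mapsto((\alpha x+\gamma)\bmod\ell)\bmod c$ sends two given distinct elements of $[\ell]$ to the same value with probability at most $1/c$.*

**Lemma 9 (Gap reduction).** *Let $c\ge2$ DFAs over $\{a,b\}$ with at most $t$ states each be given, together with a prime $\ell\ge\max\{c,9t\}$. In time polynomial in $\ell$, one can construct a minimal machine $\widehat{\mathcal M}$ with two inputs, two outputs and $n=\Theta(\ell^6)$ states such that:*

- *if the DFAs accept a common word, $\widehat{\mathcal M}$ has a characterizing set of two words;*
- *otherwise, $r(\widehat{\mathcal M})+1\ge n/(168c^{12})$.*

*Proof.* *Construction:* Let $g=s=\ell^3$, $N=2$ and $\pi(u,y)=(y,u)$. Identify each $u\in[g]$ with a triple in $[\ell]^3$. Let $\varphi_1,\dots,\varphi_H$, with $H=3\ell(\ell-1)$, list the maps $[g]\to[c]$ obtained by applying a Carter–Wegman function to one of the three coordinates.

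Let $A_u$ accept the words $w_1\#\cdots w_H\#$ in which each $w_i$ is accepted by $F_{\varphi_i(u)}$. This takes $Ht+2\le3\ell^2t$ states, so $(N+1)|Q|\le s$ holds.

If all $F_i$ accept $w$, then all $A_u$ accept $(w\#)^H$, and Lemma 6 applies.

*Covering:* We claim that every set of at least $c^6$ indices is mapped onto $[c]$ by some $\varphi_i$. In such a set, some coordinate takes at least $c^2$ values. Keep $\nu=c^2$ indices with distinct values in that coordinate. By averaging, some hash function on this coordinate has fibre sizes $n_0,\dots,n_{c-1}$ with

$$\sum_l n_l^2\le\nu+\nu(\nu-1)/c.$$

If a fibre were empty, the Cauchy–Schwarz inequality would give $\sum_l n_l^2\ge\nu^2/(c-1)$. Together, the two inequalities imply $\nu\le(c-1)^2$, which is false. This proves the claim.

Consequently, if the automata $A_u$ of $c^6$ distinct indices accept a common word, then one of its blocks $w_i$ is accepted by all of $F_0,\dots,F_{c-1}$.

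*Gap:* Suppose the given DFAs have no common word. Every set $J$ of $j=c^{12}$ cells satisfies $\mathrm{rows}(J)\cdot\mathrm{rows}(\pi(J))\ge c^{12}$, so one of the factors is at least $c^6$. By Lemma 5, no word of any length makes more than $7j$ belt states signal. Lemmas 7 and 6 give $r(\widehat{\mathcal M})+1\ge m/j\ge n/(168c^{12})$. ∎

**Theorem 3 (Hardness of minimizing resets).** *The following holds for minimal machines with $n$ states, two inputs and two outputs.*

1. *For every fixed $0<\varepsilon<1$, it is PSPACE-hard to distinguish machines with a characterizing set of two words, for which $r(\mathcal M)\le1$, from machines with $r(\mathcal M)\ge n^{1-\varepsilon}$.*
2. *Let $f$ be computable, non-decreasing and unbounded. Unless FPT = W[1], no polynomial-time algorithm approximates the number of experiments within $n/f(n)$.*

*Proof.* *First claim:* In Lemma 9, choose $\ell$ so large that $n^\varepsilon\ge336c^{12}$. By Bertrand's postulate, a prime polynomial in $c$ and $t$ suffices. In the negative case, $r(\widehat{\mathcal M})+1\ge2n^{1-\varepsilon}$, and hence $r(\widehat{\mathcal M})\ge n^{1-\varepsilon}$.

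*Second claim:* From $c$, compute $n_0$ with $f(n_0)>336c^{12}$. Apply Lemma 9 with the least prime $\ell\ge\max\{c,9t,n_0\}$, so that $n\ge n_0$. In the positive case, the algorithm returns at most $2n/f(n)<n/(168c^{12})$. In the negative case, it returns at least $n/(168c^{12})$.

This decides the intersection problem in time polynomial in $c$, $t$ and $n_0$. Since $n_0$ depends only on $c$, it follows that FPT = W[1]. ∎

A characterizing set has at least $r(\mathcal M)+1$ words. The same reductions therefore prove both hardness statements for the minimum size of a characterizing set.

## 5.3 Summary

The table lists the worst-case depth for $n$-state machines. Its first row is the classical case [Rys76, LY94], and the others follow from Theorem 1.

| Resets the machine needs | Resets the tree may use | Worst-case depth |
|---|---|---|
| $0$ | $0$ | $n(n-1)/2$ |
| at most $1$ | any positive constant | $2^{\Theta(n)}$ |
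| at most $1$ | $n^{\alpha}$, for fixed $0<\alpha<1$ | $2^{\Theta(n^{1-\alpha}\log n)}$ |
| at most $1$ | $n/d$, for fixed $d\ge1$ | $n^{\Theta(d)}$ |

# 6 Summary and Future Work

## 6.1 Summary

The quadratic depth and the efficient construction of adaptive distinguishing sequences do not extend to trees with a single reset. In the worst case, polynomial depth permits only a constant-factor saving over the $n-2$ resets of an ordinary discrimination tree, even where the optimum is one reset. The greedy procedure of Theorem 2 already achieves every such constant factor on these machines. Stronger guarantees for replacement heuristics therefore require additional assumptions on the target system.

## 6.2 Future Work

The constants in the exponent of Theorem 1 were not optimized. In particular, the exponential growth rate of $L(n,1)$ remains open.

The machines of Chapter 4 punish a wrong input by silently merging many states. Such behavior may be rare in the systems on which the heuristics of [Fro19] perform well. It would be useful to find a structural parameter that limits it and guarantees short trees with a nearly optimal number of resets.
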